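\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defi}{\equiv}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[From Parisi to Derrida]{From Parisi to Derrida: even $p$-spin Ising models in the nondegenerate 1RSB phase, to order one}
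\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Ising mixed $p$-spin models in zero field, with even interactions of degree at least four, whose Parisi measure has one nondegenerate step of replica symmetry breaking. Let $\cP_*$ be the Parisi free energy and $m$ the Parisi parameter. We prove that $N^{1/(2m)}e^{-N\cP_*}Z_N$ converges to an $m$-stable law with an explicit scale. Jointly with the overlaps, the limit is that of Derrida's random energy model. In particular $\E\log Z_N=N\cP_*-\frac1{2m}\log N+\mathrm{const}+o(1)$, and the variance of $\log Z_N$ tends to $\frac{\pi^2}{6}(m^{-2}-1)$. The hypothesis is verified for every pure model of even degree $p\ge4$ on an interval of temperatures below the critical one, and at any fixed $\be>\sqrt{2\log2}$ for large even $p$. The proof sums a high temperature expansion of the fractional moments, and then carries out a Legendre transformation in $m$ in finite volume.
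\end{abstract}

\maketitle

\section{Introduction}

The Parisi formula \cite{guerra,tala} gives the logarithm of the partition function of a mean field spin glass up to an error $o(N)$. The physical picture behind it lives on a much finer scale. The free energies of the pure states should differ by quantities of order one. When replica symmetry is broken in one step (1RSB), they should be distributed as the top levels of Derrida's random energy model (REM) \cite{derrida,gardner,gm,mpv,ruelle}.

Kersting, Kistler, Schertzer and Schmidt \cite{kkss} proposed to read the Parisi solution as ordinary finite volume thermodynamics. They add Gaussian fields to the Hamiltonian, expand in the strength $\al$ of the interaction, and find the solution in the first two terms. Among the questions they leave open are these three. What do the higher orders add up to? What is gained by a Legendre transformation in the Parisi parameter $m$, which they keep fixed? How do the Derrida-Ruelle cascades arise from a finite system?

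We show that the three questions are parts of one computation, in which the disorder is placed under the $m$-th moment. We carry it out for Ising $p$-spin mixtures in zero field, with even $p\ge4$, under the assumption that the Parisi measure is 1RSB and nondegenerate. The higher orders add up to a determinant. The transformation in $m$ produces a factor $N^{-1/2}$. Together they give the intensity of a Poisson process of pure states, and the outcome is
\begin{equation}\label{informal}
\log Z_N-N\cP_*+\frac1{2m}\log N\ \Longrightarrow\ \log S,
\end{equation}
where $S$ is a positive $m$-stable variable with an explicit scale.

For the REM itself, \eqref{informal} is in the work of Bovier, Kurkova and L\"owe \cite{bkl}, who also obtained the fluctuations of the $p$-spin models at high temperature. For pure \emph{spherical} models at low enough temperature, results of this precision are due to Subag \cite{subag}, building on \cite{sz}. They rest on counting critical points of the Hamiltonian on the sphere. For Ising spins, Talagrand \cite{talap} described the states of the pure models with large $p$, and Zhou \cite{zhou} established a 1RSB phase for every $p\ge3$. Aronow and Lopatto have studied the cascade structure of the overlaps in even mixtures \cite{al_overlap}, and finite-step Parisi measures of arbitrary depth \cite{al_depth}. These results concern the leading order of $\log Z_N$ or the normalized Gibbs weights. To our knowledge, neither the logarithmic correction nor the tightness of $\log Z_N-\E\log Z_N$ was known in the low temperature phase of an Ising model with fixed finite $p$. The Sherrington-Kirkpatrick model is not covered, and behaves differently: it has infinitely many steps of symmetry breaking \cite{lopatto}, and the variance grows as a power of $N$ \cite{al_sk,openai}.

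Section \ref{sec_rem} recalls the mechanism in the REM. The results are stated and proved in Section \ref{sec_pspin}, and Section \ref{sec_out} discusses the restrictions.

\section{The random energy model}\label{sec_rem}

This section serves as a guide and is not used in the proofs. Attach to the $2^{N-1}$ pairs $\{\s,-\s\}$ in $\Sigma_N\defi\{\pm1\}^N$ independent centered Gaussian energies $H(\s)$ of variance $\be^2N$. Under the uniform distribution a pair has weight $2^{1-N}e^{H(\s)}$. Let $\be>\sqrt{2\log 2}$, $m\defi\sqrt{2\log2}/\be$ and $\cP_*\defi m\be^2-\log2$. For $x=O(\sqrt N)$, the mean number of pairs whose log-weight lies in $N\cP_*+dx$ is asymptotic to
\begin{equation}\label{rem}
\frac{2^{m-1}}{\sqrt{2\pi\be^2N}}\exp\Big(-mx-\frac{x^2}{2\be^2N}\Big)dx .
\end{equation}
The exponent is the Legendre transform of the logarithmic moments of the weights. The factor $N^{-1/2}$ is the usual prefactor of a saddle point. It moves the top of the process to $x=-\frac1{2m}\log N$, and by independence the levels found there are Poisson. This gives \eqref{informal}.

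For finite $p$, a state is a random set of exponentially many configurations, and neither \eqref{rem} nor independence is available. We shall recover both without constructing the states.

\section{The $p$-spin systems}\label{sec_pspin}

Let $\xi(x)\defi\sum_p\be_p^2x^p$ be a nonzero finite sum over \emph{even $p\ge4$}, and put $\theta(x)\defi x\xi'(x)-\xi(x)$. Let $R(\s,\tau)\defi N^{-1}\sum_i\s_i\tau_i$. The Hamiltonian is the centered Gaussian field on $\Sigma_N$ with $\E H(\s)H(\tau)=N\xi(R(\s,\tau))$, and
\[
Z_N\defi E_o\,e^{H(\s)},
\]
where $E_o$ is the average under the uniform distribution $P_o$. The temperature is absorbed in $\xi$. We write $R_{ab}$ for the overlaps of independent samples $\s^1,\s^2,\dots$ from the Gibbs measure, and $g,g_1,g_2,\dots$ for independent standard Gaussians. The Parisi functional at the measure $n\delta_0+(1-n)\delta_u$ is
\begin{equation}\label{parisi}
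\cP(n,u)\defi\frac1n\log\E\cosh^n\big(\sqrt{\xi'(u)}\,g\big)+\frac12\big\{\xi(1)-\xi'(u)+(1-n)\theta(u)\big\}.
\end{equation}

Given $m,q\in(0,1]$, put $Q\defi\xi'(q)$. Let $\zeta(s)=m$ for $s<Q$ and $\zeta(s)=1$ for $s\ge Q$. The solution of $\Phi_s+\frac12(\Phi_{xx}+\zeta\Phi_x^2)=0$ that we use is
\[
\Phi(s,x)\defi\begin{cases}m^{-1}\log\E\cosh^m(x+\sqrt{Q-s}\,g),&s\le Q,\\ \log\cosh x-(s-Q)/2,&s\ge Q.\end{cases}
\]
Let $dX_s=\zeta(s)\Phi_x(s,X_s)ds+dW_s$, $X_0=0$, with $W$ a Brownian motion. Up to time $Q$, the law of $X$ is Wiener measure tilted by $\cosh^m$ of the endpoint. Define
\[
\gamma(s)\defi\E\,\Phi_x(s,X_s)^2,\qquad V(u)\defi\int_0^{\xi'(u)}\gamma(s)\,ds-\theta(u).
\]
By \cite{chen,jt}, the Parisi measure equals $m\delta_0+(1-m)\delta_q$ if and only if $V\le0$ on $[0,1]$ with equality on the support of this measure. Our hypothesis is the strict form of this criterion: there are $m,q\in(0,1)$ such that
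\begin{equation}\tag{H}\label{H}
V(q)=0,\qquad V''(q)<0,\qquad V(u)<0\ \text{ for all }u\in(0,1]\setminus\{q\}.
\end{equation}
The condition on $V''(q)$ is Gardner's stability condition \cite{gardner}. Since $V'(q)=0$, we have $q=\gamma(Q)=\E\tanh^2X_Q$.

We need the following constants. Put $\cP_*\defi\cP(m,q)$, $\vartheta\defi\theta(q)$, $q_4\defi\E\tanh^4X_Q$ and $b\defi\Cov(\log\cosh X_Q,\tanh^2X_Q)$. The eigenvalues of de Almeida and Thouless \cite{at}, taken at replica number $m$, are
\begin{align*}
\Lambda_L&\defi\xi''(q)\big\{1-q^2+2(m-2)(q-q^2)+\tfrac12(m-2)(m-3)(q_4-q^2)\big\},\\
\Lambda_A&\defi\xi''(q)\big\{1+(m-4)q-(m-3)q_4\big\},\\
\Lambda_R&\defi\xi''(q)\big\{1-2q+q_4\big\}.
\end{align*}
For $\al\in[0,1]$ let
\begin{align*}
\cD_\al&\defi(1-\al\Lambda_L)^{-1/2}\,(1-\al\Lambda_A)^{(1-m)/2}\,(1-\al\Lambda_R)^{m(3-m)/4},\\
v_\al&\defi\Var(\log\cosh X_Q)-\al\vartheta-\frac{\al\, m(1-m)\,\xi''(q)\,b^2}{2(1-\al\Lambda_L)} .
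\end{align*}
These are well defined and positive by Lemma \ref{lem_scalar} below. Finally,
\[
v\defi v_1,\qquad \cK\defi\frac{2^{m-1}\cD_1}{\sqrt{2\pi v}} .
\]

\begin{theorem}\label{thm_main}
Assume \eqref{H}. Let $(\eta_j)$ be a Poisson process on $(0,\infty)$ with intensity $\cK x^{-m-1}dx$, and let $S\defi\sum_j\eta_j$. Given the process, draw $j_1,j_2,\dots$ independently with probabilities $\eta_j/S$. Then, as $N\to\infty$,
\[
\Big(N^{\frac1{2m}}e^{-N\cP_*}Z_N,\ \big(|R_{ab}|\big)_{a<b}\Big)\ \Longrightarrow\ \Big(S,\ \big(q\one\{j_a=j_b\}\big)_{a<b}\Big).
\]
Moreover, with $\gamma_{\rm E}$ denoting Euler's constant,
\begin{align*}
\E\log Z_N&=N\cP_*-\frac{\log N}{2m}+\frac1m\log\frac{\cK\,\Gamma(1-m)}m+\Big(\frac1m-1\Big)\gamma_{\rm E}+o(1),\\
\Var\log Z_N&=\frac{\pi^2}6\Big(\frac1{m^2}-1\Big)+o(1).
\end{align*}
\end{theorem}

The second result is the counterpart of \eqref{rem} for the upper tail.

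\begin{theorem}\label{thm_tail}
Assume \eqref{H}. If $x_N+\frac1{2m}\log N\to\infty$ and $x_N/\sqrt N\to y<\infty$, then
\[
\PP\big(\log Z_N>N\cP_*+x_N\big)\sim\frac{\cK}{m\sqrt N}\exp\Big(-mx_N-\frac{y^2}{2v}\Big).
\]
\end{theorem}

The hypothesis holds for the pure models in the following ranges. We write $\be_c(p)$ for the largest $\be$ at which the Parisi measure of $\be^2x^p$ is $\delta_0$.

\begin{proposition}\label{prop_pure}
Let $\xi(x)=\be^2x^p$.
\begin{itemize}
\item[i)] For every even $p\ge4$ there is $\be'>\be_c(p)$ such that \eqref{H} holds for $\be\in(\be_c(p),\be')$.
\item[ii)] For every $\be>\sqrt{2\log2}$, \eqref{H} holds for all large enough even $p$.
\end{itemize}
\end{proposition}

We assume \eqref{H} until Section \ref{sec_pure}. Constants $c,C>0$ do not depend on $N$, and may change from line to line.

\subsection{The Parisi solution, or: what nondegeneracy provides}

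We use some standard facts \cite{ac,chen,jt}. The process $\Phi_x(s,X_s)$ is a martingale, $\gamma'(s)=\E\Phi_{xx}(s,X_s)^2$, and $0<\Phi_{xx}\le1-\Phi_x^2$. Hence
\begin{equation}\label{gam}
\gamma(0)=0,\qquad0<\gamma'\le1-\gamma,\qquad\gamma(s)\le1-e^{-s}.
\end{equation}
Adding $\ep$ to $\zeta$ on an interval $[s_1,s_2]$, with $\Phi(s_2,\cdot)$ kept fixed, changes $\Phi(0,0)$ by
\begin{equation}\label{firstvar}
\frac\ep2\int_{s_1}^{s_2}\gamma(s)\,ds+O(\ep^2).
\end{equation}
In particular $2\partial_n\cP(m,q)=V(q)$. The Parisi functional is convex in the measure, and its derivative at our Parisi measure in the direction of a probability measure $\mu$ is $-\frac12\int V d\mu$.

\begin{lemma}\label{lem_scalar}
We have $q>1/2$, $\max(\Lambda_L,\Lambda_A,\Lambda_R)<1$, and $v_\al\ge v>0$.
\end{lemma}

\begin{proof}
The condition $V''(q)<0$ reads $\Lambda_R=\xi''(q)\gamma'(Q)<1$. Also $\Lambda_A=\Lambda_R-\xi''(q)(2-m)(q-q_4)\le\Lambda_R$. All degrees are at least four, so $q\xi''(q)\ge3Q$. By Jensen's inequality and \eqref{gam},
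\[
1>\Lambda_R\ge\frac{3(1-q)^2}{q}\log\frac1{1-q}.
\]
The right side decreases in $q$, and equals $\frac32\log2>1$ at $q=1/2$. Thus $q>1/2$.

By convexity, $\cP(n,u)\ge\cP_*-\frac12(1-n)V(u)$. So the Hessian of $\cP$ at $(m,q)$ is nonnegative, and a null vector has no $u$-component. The control representation \cite{ac}, with the control $a_s=\Phi_x(s,X_s)$, gives
\[
\frac1n\log\E\cosh^nW_Q\ \ge\ \E\Big[\log\cosh\Big(W_Q+n\int_0^Qa_s\,ds\Big)-\frac n2\int_0^Qa_s^2\,ds\Big],
\]
with equality at $n=m$. The right side has a strictly positive second derivative in $n$. Hence $\partial_n^2\cP(m,q)>0$, and the Hessian is positive definite.

The gradient of $\cP$ vanishes at $(m,q)$, so the Hessian of $n\cP$ is positive definite too. Use the coordinates $(n,\xi'(u))$. The derivative of $n\cP$ in the second coordinate is $\frac12n(1-n)(u-\E_n\tanh^2)$, where $\E_n$ is the law of $\sqrt{\xi'(u)}g$ tilted by $\cosh^n$. Differentiating again, with Gaussian integration by parts, gives the Hessian
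\[
\begin{pmatrix}\Var(\log\cosh X_Q)-\vartheta&-\frac12m(1-m)b\\[2pt]-\frac12m(1-m)b&\frac12m(1-m)(1-\Lambda_L)/\xi''(q)\end{pmatrix}.
\]
Therefore $\Lambda_L<1$, and the Schur complement $v$ is positive. Finally, $v_\al$ decreases in $\al$.
\end{proof}

The bound $q>1/2$ will be combined with the triangle inequality
\begin{equation}\label{triangle}
|R(\s',\tau)-\varsigma R(\s,\tau)|\le1-|R(\s,\s')|,\qquad\varsigma=\operatorname{sign}R(\s,\s').
\end{equation}

\subsection{Fractional moments, or: the a priori estimates}

Consider Guerra's interpolation
\[
H_\al(\s)\defi\sqrt\al\,H(\s)+\sqrt{(1-\al)Q}\sum_{i\le N}g_i\s_i,\qquad Z(\al)\defi E_o\,e^{H_\al(\s)},
\]
with Gibbs average $\langle\cdot\rangle_\al$. Put $\Delta(x)\defi\xi(x)-Qx+\vartheta$. As $\xi$ is convex, $0\le\Delta(x)\le C(x-q)^2$ on $[-1,1]$. For smooth $G$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\frac d{d\al}\E G(\log Z(\al))=\frac N2\,\E\Big[(\xi(1)-Q)\,G'+(G''-G')\big\langle\Delta(R_{12})-\vartheta\big\rangle_\al\Big].
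\end{equation}
Dropping $\Delta$ leads to the affine approximation
\[
\psi_\al(n)\defi\frac1n\log\E\cosh^n(\sqrt Qg)+\frac\al2\big\{\xi(1)-Q+(1-n)\vartheta\big\}
\]
of $(nN)^{-1}\log\E Z(\al)^n$. We write $\psi_\al\defi\psi_\al(m)$, so that $\psi_1=\cP_*$. For a function $F$ of the disorder and the replicas, set
\[
\nu_\al[F]\defi e^{-mN\psi_\al}\,\E\big[Z(\al)^m\langle F\rangle_\al\big].
\]
By \eqref{ibp}, $\nu_\al[1]\le1$. This is Guerra's bound for fractional moments \cite{tala_ld}, and it does not use \eqref{H}.

We first control the energy. Let
\[
\pi(d\s)\defi e^{H(\s)-N\cP_*}P_o(d\s),\qquad\hat Z\defi\pi(\Sigma_N),\qquad\cE\defi\xi(1)-(1-m)\xi(q).
\]
For the covariance $(1+t)^2\xi$, the functional \eqref{parisi} at $(m,q)$ is smooth in $t$, grows at most quadratically, and has derivative $\cE$ at $t=0$. Guerra's bound therefore gives $\E(\int e^{tH}d\pi)^m\le\exp\{mN(t\cE+Ct^2)\}$ for all real $t$. By the exponential Chebyshev inequality,
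\begin{equation}\label{energy}
\E\,\pi\big(|H/N-\cE|\ge y\big)^m\le2e^{-cNy^2},\qquad y\ge0 .
\end{equation}

Next we control the overlap. Let $H^1,H^2$ be copies of $H$ with cross-covariance $\rho N\xi(R)$, where $\rho\in[0,1]$. Build $H^1_\al,H^2_\al$ with the same $g_i$. We only consider the cases $\rho=1$ or $\al=1$. For $u\in[-1,1]$ put
\[
Y(u)\defi e^{-2N\psi_\al}E_o^{\otimes2}\Big[e^{H_\al^1(\s)+H_\al^2(\tau)}\,\one\big\{|R(\s,\tau)-u|\le N^{-1/2}\big\}\Big].
\]

\begin{proposition}\label{prop_two}
There is $\bar n\in(m/2,m)$ such that, uniformly in the parameters,
\begin{align}
\E Y(u)^{\bar n}&\le Ce^{-cN\{u^2+(1-\al)^2\}}&&\text{for }|u|\le1/2,\label{two_a}\\
\E Y(u)^{m/2}&\le Ce^{-cN(u-q)^2}&&\text{for }u\ge1/2,\ \rho=1,\label{two_b}\\
\E Y(-u)^{m/2}&\le Ce^{-cN\{(u-q)^2+1-\al\}}&&\text{for }u\ge1/2,\ \rho=1.\label{two_c}
\end{align}
\end{proposition}

The proof uses Talagrand's two-replica bound \cite{tala}, with exponents familiar from disorder chaos \cite{chaos}. The point is that for fractional moments the bound loses only a constant factor.

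\begin{proof}
\emph{Step 1: the bound.} Put $w=|u|$, $\varsigma=\operatorname{sign}u$, $w_1=\min(w,q)$ and $w_2=\max(w,q)$. Let $\rho'=0$ if $w\le q$, and $\rho'=\rho=1$ if $w>q$. With $\mathsf J(x)\defi\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)$, set
\[
\mathsf C_1\defi(1-\al)Q\,\mathsf J(1)+\al\xi'(w_1)\,\mathsf J(\varsigma\rho),\qquad \mathsf C_2\defi\al\big(\xi'(w_2)-\xi'(w_1)\big)\mathsf J(\varsigma\rho').
\]
Let $T_{n,\mathsf C}f(x)\defi n^{-1}\log\E e^{nf(x+z)}$, where $z$ is centered Gaussian with covariance $\mathsf C$. Let $f_\la(x)\defi\log\frac14\sum_{\ep,\ep'=\pm1}e^{\ep x_1+\ep'x_2+\la\ep\ep'}$. For $0<n_1\le n_2<1$ and $\la\in\R$, define
\begin{align*}
\Psi\defi{}&T_{n_1,\mathsf C_1}T_{n_2,\mathsf C_2}f_\la(0)-\la u-2\psi_\al+\al\big\{\xi(1)-\xi'(w_2)+\theta(w_2)\big\}\\
&-\al\big\{(1+\rho)n_1\theta(w_1)+(1+\rho')n_2(\theta(w_2)-\theta(w_1))\big\}.
\end{align*}
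We claim that
\begin{equation}\label{gt}
n_1^{-1}\log\E Y(u)^{n_1}\le N\Psi+|\la|\sqrt N+C .
\end{equation}

By continuity we may assume $n_1<n_2$. Let $(\chi_k)$ be a Poisson process with intensity $x^{-n_2-1}dx$. For indices $k,k'$, let $P$ be the $2\times2$ matrix with diagonal entries $w_l$ and off-diagonal entries $\varsigma\min(w_l,w)$, where $l=1+\one\{k=k'\}$. We compare two Gaussian fields indexed by $(\s,\tau,k)$.
\begin{itemize}
\item The first is $\sqrt\al(H^1(\s)+H^2(\tau))+y_k$, where $y$ is independent of the rest and has covariance $\al N\sum_{j,j'}\mathsf J(\rho)_{jj'}\theta(P_{jj'})$.
\item The second is $\sum_i(z^1_{ik}\s_i+z^2_{ik}\tau_i)$, where the $z$'s are independent over $i$ and $\E z^j_{ik}z^{j'}_{ik'}=\al\mathsf J(\rho)_{jj'}\xi'(P_{jj'})$.
\end{itemize}
Since $\xi(x)-x\xi'(x')+\theta(x')\ge0$, the first covariance dominates the second. If $|R(\s,\tau)-u|\le N^{-1/2}$, the two variances differ by $2\al N\{\xi(1)-\xi'(w_2)+\theta(w_2)\}+O(1)$.

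Kahane's inequality \cite{kahane} states that, for concave $G$ and weights $p_\iota\ge0$, the quantity $\E G(\sum_\iota p_\iota e^{U_\iota-\Var(U_\iota)/2})$ decreases when the covariance of the centered Gaussian field $U$ increases entrywise. Apply it to $G(x)=x^{n_1}$, with the $\chi_k$, the constraint and the fields $g_i$ included in the weights. For the second field, bound the indicator of the constraint by $\exp(\la N(R-u)+|\la|\sqrt N)$. For i.i.d.\ variables $U_k$, the sum $\sum\chi_ke^{U_k}$ has the law of $(\E e^{n_2U_1})^{1/n_2}\sum\chi_k$. The finite factor $\E(\sum\chi_k)^{n_1}$ cancels from both sides, the sites factorize, and \eqref{gt} follows.

\emph{Step 2: the exponents.} Take $n_1=m/(1+\rho)$ and $n_2=\kappa/(1+\rho')$. Here $\kappa$ is close to $\kappa_0$, which is $m$ if $w\le q$ and $1$ if $w>q$. When $\rho>0$, we may move $\kappa$ in both directions.

Nelson's inequality \cite{nelson} states that $\E F_1(z_1)F_2(z_2)\le\|F_1(z_1)\|_{1+\rho}\|F_2(z_2)\|_{1+\rho}$ for a Gaussian pair whose correlation is at most $\rho$ in modulus. At $\la=0$ it gives $\Psi\le\Psi_1(\kappa)$. The function $\Psi_1$ is obtained by replacing the first term of $\Psi$ with the one-dimensional expression
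\[
2\,T_{m,s_1}T_{\kappa,s_2-s_1}\log\cosh\,(0),\qquad s_l\defi(1-\al)Q+\al\xi'(w_l).
\]
One of $s_1,s_2$ is $Q$, and the other is $s\defi(1-\al)Q+\al\xi'(w)$. By direct evaluation $\Psi_1(\kappa_0)=0$, and by \eqref{firstvar},
\begin{equation}\label{kder}
\pm\Psi_1'(\kappa_0)=\int_Q^s\gamma-\al(\theta(w)-\vartheta)\le\al V(w)-c\,\al(1-\al)(\xi'(w)-Q)^2 .
\end{equation}
The inequality holds because $s\mapsto\int_Q^s\gamma$ is strongly convex on $[0,\xi'(1)]$ and $V(q)=0$. Both $\Psi_1''$ and $\partial_\la^2\Psi$ are bounded.

\emph{Step 3: away from three exceptional sets.} The exceptional sets are $\{u=q\}$, $\{\al=1,u=-q\}$ and $\{\al=1,u=0\}$. At every other point some choice of $(\la,\kappa)$ gives $\Psi<0$.
\begin{itemize}
\item If $\al>0$, $\rho>0$ and $w\ne q$, the right side of \eqref{kder} is negative, and we move $\kappa$.
\item If $\al=0$, then $\partial_\la\Psi=q-u$ at $(0,\kappa_0)$. If $\rho=0$, this derivative is $-u$. In both cases we move $\la$.
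\item If $u=-q$ and $0<\al<1$, then $\mathsf C_1$ is nondegenerate. Nelson's inequality is here the Cauchy-Schwarz inequality, and it is strict.
\end{itemize}
By compactness, finitely many choices give $\Psi\le-c$ outside any fixed neighborhood of the exceptional sets.

\emph{Step 4: near the exceptional sets.} Near $u=q$, at $(\la,\kappa)=(0,\kappa_0)$ the two replicas feel the same field up to time $s$. Thus $\Psi=0$ and $\partial_\la\Psi=\gamma(s)-u$. This expression vanishes at $u=q$, where its $u$-derivative is $\al\Lambda_R-1\le-c$. A suitable $\la=O(|u-q|)$ gives $\Psi\le-c(u-q)^2$.

For $u$ near $q$, flip the second coordinate. This shows that the value of $\Psi$ at $(-u,-\la)$ is its value at $(u,\la)$, with the off-diagonal entry of $\mathsf C_1$ lowered by $2(1-\al)Q$. The derivative of $T_{n_1,\mathsf C_1}f(0)$ in that entry is the tilted expectation of $\partial_1\partial_2f+n_1\partial_1f\,\partial_2f$. It is continuous in all parameters, and equals $mq/2$ at $\al=1$, $u=q$, $\la=0$. So near the second exceptional set we gain a further $c(1-\al)$.

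Near the third set, $s\le C(1-\al+|u|^3)$. At $(0,\kappa_0)$, the quantity $\partial_\la\Psi+u$ is a tilted expectation of $\Phi_x(s,x_1)\Phi_x(s,x_2)$. It is $O(s)$, because $|\Phi_x(s,x)|\le|x|$. If $|u|\ge C_0(1-\al)$ with $C_0$ large, a suitable $\la=O(|u|)$ gives $\Psi\le-cu^2$. Otherwise $\rho=1$, and by \eqref{kder} a move of $\kappa$ gives $\Psi\le-c(1-\al)^2$.

\emph{Step 5: conclusion.} In every case $\la^2$ is at most a constant times the gain, so the term $|\la|\sqrt N$ in \eqref{gt} is absorbed. This proves \eqref{two_b} and \eqref{two_c}, and \eqref{two_a} with the exponent $n_1$. If $n_1\ge\bar n$, Jensen's inequality finishes the proof.

If $n_1<\bar n$, we raise $n_1$ to $\bar n$. This is allowed if $\bar n\le3m/4$, since we may keep all $\kappa$ above $3m/4$. The function $f=T_{n_2,\mathsf C_2}f_\la$ is even, with bounded first and second derivatives. Hence $|f(x)-f(0)|\le C\min(|x|,|x|^2)$, and the variance of $f$ under the tilted Gaussian laws is $O(s^2)$. So $\Psi$ increases by at most $C(\bar n-m/2)s^2$. Since $s^2\le C\{u^2+(1-\al)^2\}$, this is less than half of the gain when $\bar n$ is close to $m/2$.
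\end{proof}

Cover $[-1,1]$ by windows of length $N^{-1/2}$, and use that a Gibbs probability is at most any fractional power of itself. Then \eqref{energy} and Proposition \ref{prop_two} give, for $x\ge0$,
\begin{gather}
\nu_1\big[(H(\s^1)/N-\cE)^2\big]\le C/N,\qquad\nu_\al\big[(|R_{12}|-q)^2;\,|R_{12}|>\tfrac12\big]\le C/N,\label{c1}\\
\nu_\al\big[R_{12}<-\tfrac12\big]\le Ce^{-cN(1-\al)},\label{c2}\\
\nu_\al\big[|R_{12}|\le\tfrac12,\ \log Z(\al)\ge N\psi_\al+x\big]\le Ce^{-(2\bar n-m)x}.\label{c3}
\end{gather}
For the last line we used $Z^m\,(Y/Z^2)\le Z^{m-2\bar n}Y^{\bar n}$ for $Y\le Z^2$. In the same way, for each $\al_0<1$, the variables $r_{ab}\defi\sqrt N(R_{ab}-q)$ satisfy
\begin{equation}\label{c4}
\sup_N\sup_{\al\le\al_0}\nu_\al\big[|r_{12}|^k\big]<\infty\qquad\text{for every }k .
\end{equation}

\subsection{High temperature, or: summing the expansion}

Since $\partial_n\cP(m,q)=0$, the derivative of $n\psi_\al(n)$ at $m$ is $\phi_\al\defi\psi_\al+\frac12m(1-\al)\vartheta$. Put
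\[
y_\al\defi\big(\log Z(\al)-N\phi_\al\big)/\sqrt N,
\]
and let $\varphi_v$ denote the centered Gaussian density with variance $v$.

\begin{proposition}\label{prop_clt}
For $\al<1$, the image of $\nu_\al$ under $y_\al$ converges weakly to $\cD_\al\,\varphi_{v_\al}(y)\,dy$.
\end{proposition}

We compute the Fourier transform, which amounts to a complex number of replicas. In the physics literature, integration over complex $m$ was used for finite size corrections in \cite{cpv}. The computation itself follows Talagrand's cavity method \cite{talavol}.

\begin{proof}
Fix $\omega\in\R$ and $\al_0<1$, and let $n\defi m+i\omega/\sqrt N$. Define
\[
\tilde\nu[F]\defi e^{-nN\psi_\al(n)}\E\big[Z(\al)^n\langle F\rangle_\al\big],\qquad M(\al)\defi\tilde\nu[1].
\]
Then $|\tilde\nu[F]|\le C\nu_\al[|F|]$ and $M(0)=1$. We write $\simeq$ for equality up to $O(N^{-1/2})$, uniformly in $\al\le\al_0$. By \eqref{ibp} and \eqref{c4},
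\begin{equation}\label{Mder}
M'(\al)=\binom n2N\,\tilde\nu[\Delta(R_{12})]\simeq\frac{\xi''(q)}2\binom m2\,\tilde\nu[r_{12}^2].
\end{equation}

Write $\ep^a=\s^a_N$, $R^-_{ab}=R_{ab}-\ep^a\ep^b/N$ and $r^-_{ab}=\sqrt N(R^-_{ab}-q)$. The covariance of $H_\al$ is $N\xi_\al(R_{ab})$, where $\xi_\al(x)=\al\xi(x)+(1-\al)Qx$. Interpolate linearly between the covariance $N\xi_\al(R^-_{ab})+Q\ep^a\ep^b$ at $t=0$ and this one at $t=1$. Add to the Hamiltonian a constant which keeps the expectation of its exponential fixed, and call the resulting averages $\tilde\nu^t$. The difference $K_{ab}$ of the two covariances is bounded, and
\[
K_{ab}=\al\xi''(q)\,\ep^a\ep^b\,r^-_{ab}/\sqrt N+O\big((1+r_{ab}^2)/N\big).
\]
For a function $F$ of $k$ replicas, integration by parts gives
\[
\frac d{dt}\tilde\nu^t[F]=\sum_{c<d}\tilde\nu^t[FK_{cd}].
\]
Here the sum runs over the pairs in $\{1,\dots,k\}$ with weight $1$, the pairs $\{c,k+1\}$, $c\le k$, with weight $n-k$, and the pair $\{k+1,k+2\}$ with weight $\binom{n-k}2$. By Gronwall's lemma, applied with $\omega=0$, the bounds \eqref{c4} hold for all $t$.

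At $t=0$ the last spin decouples. A product of $j$ distinct $\ep$'s has mean $\E_n\tanh^j$, where $\E_n$ is the law of $\sqrt Qg$ tilted by $\cosh^n$. Also $\sqrt N(\E_n\tanh^2-q)\simeq i\omega b$. Let $F^-$ be a polynomial in the $r^-$, and $F$ the same polynomial in the $r$. Taylor's formula in $t$ yields
\begin{equation}\label{cavity}
\sqrt N\,\tilde\nu\big[(\ep^1\ep^2-q)F^-\big]\simeq i\omega b\,\tilde\nu[F]+\al\xi''(q)\sum_{c<d}\mathsf A_{12,cd}\,\tilde\nu[r_{cd}F].
\end{equation}
The kernel $\mathsf A$ equals $1-q^2$, $q-q^2$ or $q_4-q^2$, according as the two pairs share two, one or no indices. In the weights we may now put $n=m$.

By the symmetry between sites, $\tilde\nu[r_{12}F]=\sqrt N\tilde\nu[(\ep^1\ep^2-q)F]$. With $F=1$, \eqref{cavity} gives
\[
\tilde\nu[r_{12}]\simeq\bar r M,\qquad\bar r\defi i\omega b/(1-\al\Lambda_L).
\]
Next take $F=r_{ef}-\bar r=F^-+\ep^e\ep^f/\sqrt N$. The kernel $\mathsf G_{cd,ef}\defi\tilde\nu[r_{cd}(r_{ef}-\bar r)]$ then satisfies
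\begin{equation}\label{dyson}
\mathsf G\simeq M\mathsf A+\al\xi''(q)\,\mathsf A\mathsf G,
\end{equation}
where the product is taken with the weighted sum above. For a kernel with values $\mathsf G_2,\mathsf G_1,\mathsf G_0$, indexed by the number of shared indices, put
\begin{gather*}
\mathsf G_L=\mathsf G_2+2(m-2)\mathsf G_1+\tbinom{m-2}2\mathsf G_0,\qquad\mathsf G_A=\mathsf G_2+(m-4)\mathsf G_1-(m-3)\mathsf G_0,\\
\mathsf G_R=\mathsf G_2-2\mathsf G_1+\mathsf G_0.
\end{gather*}
If $m\ge4$ is an integer, these are the eigenvalues of $\mathsf G$ on eigenspaces common to all such kernels. The multiplicities are $d_L=1$, $d_A=m-1$ and $d_R=m(m-3)/2$. So the three forms are multiplicative, and $\binom m2\mathsf G_2=\sum_jd_j\mathsf G_j$. Both statements are polynomial identities in $m$, and hence hold for our $m$.

Since $\xi''(q)\mathsf A_j=\Lambda_j<1$, \eqref{dyson} gives $\xi''(q)\mathsf G_j\simeq M\Lambda_j/(1-\al\Lambda_j)$ for $j=L,A,R$. As $\tilde\nu[r_{12}^2]\simeq\mathsf G_2+\bar r^2M$, equation \eqref{Mder} becomes
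\[
M'\simeq\Big\{\frac12\sum_{j}\frac{d_j\Lambda_j}{1-\al\Lambda_j}+\frac{m(1-m)\xi''(q)b^2\omega^2}{4(1-\al\Lambda_L)^2}\Big\}M .
\]
Integrate this linear equation. Then multiply by
\[
e^{N\{n\psi_\al(n)-m\psi_\al-(n-m)\phi_\al\}}\longrightarrow e^{-\omega^2\{\Var(\log\cosh X_Q)-\al\vartheta\}/2}.
\]
We get $\nu_\al[e^{i\omega y_\al}]\to\cD_\al e^{-\omega^2v_\al/2}$, and L\'evy's theorem concludes.
\end{proof}

In particular, for $\al<1$, everything beyond the affine term $mN\psi_\al$ in $\log\E Z(\al)^m$ adds up to $\log\cD_\al+o(1)$. At $\al=1$ the flip symmetry is restored, and the formula persists on the positive half-line.

\begin{proposition}\label{prop_half}
For $f\in C_c^\infty(0,\infty)$, we have $\nu_1[f(y_1)]\to2^{m-1}\cD_1\int f\varphi_v$.
\end{proposition}

\begin{proof}
Let $f$ be supported in $[y_0,\infty)$ with $y_0>0$. Differentiate $\nu_\al[f(y_\al)]$ by means of \eqref{ibp}. By the definitions of $\psi_\al$ and $\phi_\al$, the terms without $\Delta$ cancel at orders $N$ and $\sqrt N$, and leave $-\frac\vartheta2\nu_\al[f''(y_\al)]$. Since $\phi_\al\ge\psi_\al$, the bounds \eqref{c1}--\eqref{c3} give
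\[
\Big|\frac d{d\al}\nu_\al[f(y_\al)]\Big|\le C+CN\nu_\al[\Delta(R_{12});\,y_\al\ge y_0]\le C+CNe^{-cN(1-\al)}.
\]
Fix $\al_0<1$ and $L>0$, and let $\al=1-L/N$ from now on. Then, for large $N$,
\begin{equation}\label{layer}
\big|\nu_{\al}[f(y_\al)]-\nu_{\al_0}[f(y_{\al_0})]\big|\le C(1-\al_0)+Ce^{-cL},
\end{equation}
with $C$ independent of $\al_0$ and $L$.

It remains to cross the last layer. Put $t=1-\sqrt\al\sim L/(2N)$ and $z(\s)=\sqrt{LQ/N}\sum_ig_i\s_i$. Then $U\defi Z(\al)/Z_N=\langle e^{-tH+z}\rangle_1$. By Jensen's inequality, $\langle e^{-2tH}\rangle_1\le Z_N^{-2t}$, so that $\nu_1[e^{-2tH}]$ and $\nu_1[U^2]$ are bounded in $N$. As $y_\al=y_1+(\log U+O(1))/\sqrt N$, we get
\[
\nu_\al[f(y_\al)]=e^{mN(\cP_*-\psi_\al)}\,\nu_1[U^mf(y_1)]+o(1).
\]
By \eqref{c1} and the same second moment bound, $U$ may be replaced by $e^{-L\cE/2}\langle e^z\rangle_1$.

Replace $\langle e^z\rangle_1$ by the average of $e^z$ over $k$ replicas, at the cost $O(k^{-m/2})$. The expectation over the $g_i$ is then a bounded continuous function of the overlaps. On $\{y_1\ge y_0\}$, all $|R_{ab}|$ tend to $q$ in $\nu_1$-measure, by \eqref{c1} and \eqref{c3}. By \eqref{triangle} and $q>1/2$, it follows that $R_{ab}-q\varsigma_a\varsigma_b\to0$ for some signs $\varsigma_a$. The flip symmetry lets us take these signs independent and uniform. Let $N\to\infty$, and then $k\to\infty$. We find that $\langle e^z\rangle_1^m$ may be replaced by $e^{mLQ(1-q)/2}\,\E\cosh^m(\sqrt{LQq}\,g)$. Collecting the exponents, with $\vartheta+\xi(q)=Qq$, we obtain
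\[
\nu_\al[f(y_\al)]=e^{-m^2LQq/2}\,\E\cosh^m\big(\sqrt{LQq}\,g\big)\,\nu_1[f(y_1)]+o(1).
\]
The prefactor tends to $2^{1-m}$ as $L\to\infty$. Now use \eqref{layer} and Proposition \ref{prop_clt}, and let $L\to\infty$ and $\al_0\uparrow1$.
\end{proof}

\subsection{The Legendre transformation in $m$, or: a local limit theorem}

Proposition \ref{prop_half} describes $F\defi\log\hat Z$ on the scale $\sqrt N$. We now pass to the scale one. Let $\cL(\la)\defi\E e^{-\la\hat Z}$, and
\[
h(x)\defi e^{mx}\frac d{dx}\cL(e^{-x})=\nu_1[\chi(F-x)],\qquad\chi(w)\defi\exp\big((1-m)w-e^w\big).
\]
Thus $h$ is a smoothed density of $F$ under $\nu_1$, and $\int h\le\int\chi=\Gamma(1-m)$. Put $\ell\defi N^{1/10}$.

\begin{proposition}\label{prop_local}
We have $\sqrt N\,h(x)\le C$ for $x\ge\ell$. If $x_N\ge\ell$ and $x_N/\sqrt N\to y<\infty$, then
\[
\sqrt N\,h(x_N)\to\cK\,\Gamma(1-m)\,e^{-y^2/(2v)}.
\]
\end{proposition}

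\begin{proof}
We bound the Fisher information of $h$. Integration by parts in $H(\s^1)$ gives
\[
\nu_1\Big[\chi(F-x)\big\{H(\s^1)/N-\xi(1)+e^{F-x}\xi(R_{12})\big\}\Big]=0 .
\]
On the other hand, $h'(x)=\nu_1[\chi(F-x)(e^{F-x}-1+m)]$. By the definition of $\cE$, the two identities combine to
\[
\xi(q)\,h'(x)=-\nu_1\Big[\chi(F-x)\big\{H(\s^1)/N-\cE+e^{F-x}(\xi(R_{12})-\xi(q))\big\}\Big].
\]
Apply the Cauchy-Schwarz inequality, and integrate over $x$:
\[
\int_\ell^\infty\frac{h'(x)^2}{h(x)}\,dx\le C\nu_1\Big[(H(\s^1)/N-\cE)^2+\min(1,e^{F-\ell})\,(|R_{12}|-q)^2\Big]\le\frac CN .
\]
For the last bound, split at $F=\ell/2$ and use \eqref{c1} and \eqref{c3}.

Let $h_N(y)\defi\sqrt Nh(\sqrt Ny)$. We have shown that $(\sqrt{h_N})'$ is bounded in $L^2[\ell/\sqrt N,\infty)$. So the functions $\sqrt{h_N}$ are uniformly H\"older continuous there. As $\int h_N\le C$, they are uniformly bounded. By Proposition \ref{prop_half}, $h_N$ converges as a distribution on $(0,\infty)$ to $\Gamma(1-m)2^{m-1}\cD_1\varphi_v$. Equicontinuity gives the claim, also for $y=0$.
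\end{proof}

\subsection{Low temperature, or: the emergence of the Poisson process}

For $x\ge\ell$ a single pair of states carries the partition function. Near the typical value of $F$ this is no longer so. We show there that a sampled pair of states is independent of the rest of the system. The resulting identity is a form of Mecke's equation for Poisson processes.

\begin{proposition}\label{prop_mecke}
Uniformly in $|x|\le\ell$,
\[
h(x)=(1+o(1))\,h(\ell)\,\cL(e^{-x})+O(e^{-c\ell}).
\]
\end{proposition}

\begin{proof}
Put $\la=e^{-x}$, $\mu=e^{-\ell}$, $\la'=\la-\mu\ge0$ and $\delta=\ell/\sqrt N$. Let $\pi^1,\pi^2$ be the measures $\pi$ built from two copies $H^1,H^2$ with correlation $\rho$. With $B_\s\defi\{\tau:|R(\s,\tau)|>1/2\}$, set
\[
A\defi\la\,\pi^1(B_\s),\qquad A'\defi\mu\,\pi^1(B_\s^c),\qquad A''\defi\la'\,\pi^2(B_\s^c).
\]

\emph{Step 1: negligible terms.} Call a quantity negligible if it is $O(e^{-c\ell^2})$. Consider the exceptional masses
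\begin{gather*}
\pi^1\big(|H^1/N-\cE|>\delta\big),\qquad\pi^1\otimes\pi^1\big(|R|>\tfrac12,\ ||R|-q|>\delta\big),\\
\pi^1\otimes\pi^j\big(\delta<|R|\le\tfrac12\big),\quad j=1,2.
\end{gather*}
By \eqref{energy} and Proposition \ref{prop_two}, each has a negligible moment of order $m/2$.

Every integral below has a prefactor $e^{O(\ell)}$ and a bounded number of integrations against $\pi^1$. It also contains the factor $e^{-A-A'}\le e^{-\mu\pi^1(\Sigma_N)}$. An integration against $\la'\pi^2$ is always over $B_\s^c$, and comes with the factor $e^{-A''}$. So an exceptional set of mass $\mathsf b$ contributes at most $e^{C\ell}\min(1,\mathsf b)$, whose expectation is negligible. This remains true with an extra factor $|H^1/N-\cE|$, by summing \eqref{energy} over $y\in\{\delta,2\delta,\dots\}$. The exponential factors also allow us to assume $A,A',A''\le\ell^2$, at a negligible cost.

\emph{Step 2: moving one state.} For $j=0,1$ define
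\[
[G]\defi\E\int\la\,\pi^1(d\s)\,e^{-A-A'}G,\qquad J_j(\la)\defi\big[(A')^j\big].
\]
Then $\la J_j'(\la)=[(A')^j(1-A)]$. Integration by parts in $H^1(\s)$ gives
\begin{align*}
\big[(A')^j\big(\xi(1)-H^1(\s)/N\big)\big]={}&\Big[(A')^j\int_{B_\s}\xi(R(\s,\tau))\,\la\pi^1(d\tau)\Big]\\
&+\Big[\big((A')^j-j\big)\int_{B_\s^c}\xi(R(\s,\tau))\,\mu\pi^1(d\tau)\Big].
\end{align*}
By Step 1 we may take $\xi(1)-H^1/N=(1-m)\xi(q)+O(\delta)$. We may also take $\xi(R)=\xi(q)+O(\delta)$ on $B_\s$, and $\xi(R)=O(\delta^4)$ on $B_\s^c$. Up to negligible terms, therefore,
\[
\big[(A')^jA\big]=\big(1-m+O(\delta\ell^2)\big)J_j,\qquad\text{that is,}\qquad\la J_j'=\big(m+O(\delta\ell^2)\big)J_j.
\]
Since $\delta\ell^3\to0$, integration from $\mu$ to $\la$ gives $J_j(\la)=(1+o(1))(\la/\mu)^mJ_j(\mu)$, up to a negligible term.

At $\la=\mu$ we have $A+A'=\mu\hat Z$, so $J_0(\mu)=\mu^mh(\ell)$. With $Y_0\defi\pi\otimes\pi(|R|\le1/2)\le\hat Z^2$, the bound \eqref{two_a} gives
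\[
J_1(\mu)=\E\big[\mu^2Y_0e^{-\mu\hat Z}\big]\le C\,\E(\mu^2Y_0)^{\bar n}\le C\mu^{2\bar n}.
\]
Now $2\bar n>m$, and $h(\ell)$ is of order $N^{-1/2}$. Hence
\begin{equation}\label{J}
J_0(\la)=(1+o(1))\,\la^mh(\ell),\qquad J_1(\la)\le C\la^me^{-c\ell}.
\end{equation}

\emph{Step 3: decoupling the rest.} Let $U(\rho)\defi[e^{-A''}]$. At $\rho=1$ we have $A+A'+A''=\la\hat Z$, so that $U(1)=\la^mh(x)$. The law of $\pi(B_\s^c)$ does not depend on $\s$, so $U(0)=J_0(\la)\,\E e^{-\la'\pi(B_\s^c)}$.

The mean of $\pi(B_\s)/\hat Z$ under $P_o(d\s)$ is at most $2e^{-N/8}$. Also $e^{-tz}-e^{-z}\le C(1-t)$ for $t\in[0,1]$ and $z\ge0$, and $0\le\cL(\la')-\cL(\la)\le1-\cL(\mu)\le\mu^m$. Therefore
\begin{equation}\label{U0}
U(0)=J_0(\la)\big(\cL(\la)+O(e^{-c\ell})\big).
\end{equation}

Gaussian differentiation in $\rho$ gives
\begin{align*}
U'(\rho)=N\Big[e^{-A''}\int_{B_\s^c}\la'\pi^2(d\tau)\Big\{-\xi(R(\s,\tau))&+\int_{B_\s}\xi(R(\s',\tau))\,\la\pi^1(d\s')\\
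&+\int_{B_\s^c}\xi(R(\s',\tau))\,\mu\pi^1(d\s')\Big\}\Big].
\end{align*}
The third term contributes at most $CNJ_1(\la)$, because $A''e^{-A''}\le1$. In the first two terms, Step 1 lets us assume $|R(\s,\tau)|\le\delta$ and $|R(\s,\s')|\ge q-\delta$. Then \eqref{triangle} gives $|R(\s',\tau)|\le1-q+2\delta\le1/2$. By Step 1 again, we may assume $|R(\s',\tau)|\le\delta$. Since $\xi(\delta)\le C\delta^4$,
\[
|U'(\rho)|\le CN\delta^4\ell^4\,U(\rho)+C\la^me^{-c\ell}.
\]
Here $N\delta^4\ell^4=N^{-1/5}$, so $U(1)=(1+o(1))U(0)+O(\la^me^{-c\ell})$. Insert \eqref{J} and \eqref{U0}, and divide by $\la^m$.
\end{proof}

By Propositions \ref{prop_local} and \ref{prop_mecke}, $\sqrt Nh\le C$ on $[-\ell,\infty)$. Integrating, we obtain
\begin{equation}\label{upper}
\PP(F>x)\le C\big(1-\cL(e^{-x})\big)\le CN^{-1/2}e^{-mx},\qquad x\ge-\ell .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $S_N\defi N^{1/(2m)}\hat Z$ and $\cL_N(w)\defi\E\exp(-e^{-w}S_N)$. By Propositions \ref{prop_local} and \ref{prop_mecke}, for $|w-\frac1{2m}\log N|\le\ell$,
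\[
\cL_N'(w)=e^{-mw}\big\{(1+o(1))\,\cK\,\Gamma(1-m)\,\cL_N(w)+o(1)\big\}
\]
uniformly. At the right end of this range, $\cL_N=1-o(1)$ by \eqref{upper}. Solving the equation gives, for $\la>0$,
\[
\E e^{-\la S_N}\to\exp\big(-\cK\,\Gamma(1-m)\,\la^m/m\big)=\E e^{-\la S}.
\]

The upper tail of $\log S_N$ is uniformly exponential, by \eqref{upper}. For the lower tail we argue as in \cite{pv}. The variable $\log S_N$ is a convex function of a Gaussian vector. By Ehrhard's inequality, the standard normal quantile of $\PP(\log S_N\le w)$ is therefore concave in $w$. Its values at $w=0$ and $w=1$ have distinct finite limits, so the lower tail is uniformly Gaussian. Hence all moments of $\log S_N$ converge. The mean and variance of $\log S$ are read off from
\[
\E S^{-z}=\big(\cK\,\Gamma(1-m)/m\big)^{-z/m}\,\Gamma(1+z/m)/\Gamma(1+z).
\]

It remains to include the overlaps. We use identities of Ghirlanda-Guerra type \cite{gg}. With high probability $\hat Z\ge N^{-1/m}$, so the exceptional sets of Step 1 above have vanishing Gibbs measure. Thus $H(\s^1)/N\to\cE$, and the distance from $|R_{12}|$ to $\{0,q\}$ tends to $0$, in probability. Pass to a subsequential joint limit. By \eqref{triangle} and $q>1/2$, the relation $|R_{ab}|=q$ defines a partition of the replicas.

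Fix a partition $\Pi$ of $\{1,\dots,k\}$ with blocks of sizes $k_1,\dots,k_j$. Let $W_{k_1,\dots,k_j}(\la)$ be the limit of $\E[S_N^ke^{-\la S_N}\langle\one_\Pi\rangle]$, where $\one_\Pi$ indicates that the relation $|R_{ab}|>1/2$ induces $\Pi$. Insert the factor $H(\s^a)/N$, with $a$ in the first block, and integrate by parts. As $\E\langle(H/N)^2\rangle\le C$, the limit reads
\[
\cE\,W_{k_1,\dots,k_j}=\big(\xi(1)+(k_1-1)\xi(q)\big)W_{k_1,\dots,k_j}-\la\,\xi(q)\,W_{k_1+1,k_2,\dots,k_j}.
\]
That is, $\la W_{k_1+1,k_2,\dots,k_j}=(k_1-m)W_{k_1,\dots,k_j}$. Differentiating in $\la$ adds a replica, so also
\[
-W_{k_1,\dots,k_j}'=W_{k_1,\dots,k_j,1}+\sum_{l\le j}W_{k_1,\dots,k_l+1,\dots,k_j}.
\]
Starting from $W_\emptyset(\la)=\E e^{-\la S}$, induction on $k$ gives
\[
W_{k_1,\dots,k_j}(\la)=\E e^{-\la S}\,\prod_{l\le j}\int_0^\infty x^{k_l}e^{-\la x}\,\cK x^{-m-1}dx.
\]
By the multivariate Mecke formula, this is the same quantity computed for the Poisson process $(\eta_j)$. Since $S>0$, these Laplace transforms determine the joint law.
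\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tail}]
Consider the measure $\sqrt Ne^{mx_N}s\,\PP(e^{-x_N}\hat Z\in ds)$. Its Laplace transform at $\la>0$ is $\la^{m-1}\sqrt Nh(x_N-\log\la)$. By \eqref{upper}, $\cL(\la e^{-x_N})\to1$. So by Propositions \ref{prop_local} and \ref{prop_mecke}, the transform converges to $\cK\,\Gamma(1-m)e^{-y^2/(2v)}\la^{m-1}$. The measures therefore converge vaguely to $\cK e^{-y^2/(2v)}s^{-m}ds$. Integrate $1/s$ over $(1,M)$, bound the part beyond $M$ by \eqref{upper}, and let $M\to\infty$.
\end{proof}

We may summarize as follows.
\begin{center}
{\sf Under \eqref{H}, the partition function has the limit law of the REM \eqref{rem},\\ with $\be^2$ replaced by $v$ and the number of states multiplied by $\cD_1$.}
\end{center}

\subsection{The pure models, or: checking the hypothesis}\label{sec_pure}

\begin{proof}[Proof of Proposition \ref{prop_pure}]
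i) The existence of a 1RSB phase is due to \cite{zhou}. We give a direct argument, because we need the strict inequalities. The function $\gamma$ depends only on $(m,Q)$. For $m=1$ it is a fixed function $\gamma_1$, with $\gamma_1'(s)=e^{-s/2}\E\cosh^{-3}(\sqrt sg)$. Hence
\[
\frac{s\gamma_1''(s)}{\gamma_1'(s)}=-\frac{s+1}2+\frac{\E\,g^2\cosh^{-3}(\sqrt sg)}{2\,\E\cosh^{-3}(\sqrt sg)}.
\]
The derivative of the last ratio is a negative multiple of a covariance between $g^2$ and $g\tanh(\sqrt sg)$. Both increase with $|g|$, so the whole expression is strictly decreasing. Therefore $\gamma_1'(ts)/\gamma_1'(s)$ has a positive $s$-derivative for $t\in(0,1)$. Integrating over $t$, we see that $s\gamma_1'/\gamma_1$ has a negative derivative. The same step once more shows that $\int_0^s\gamma_1/(s\gamma_1(s))$ has a positive derivative. This ratio runs from $1/2$ to $1$.

It follows that the equation $\int_0^Q\gamma=(1-1/p)\,Q\gamma(Q)$ has a simple root for $m=1$. It continues to a root $Q(m)$ for $m$ near $1$. Put $q=\gamma(Q)$ and $\be(m)^2=Q/(pq^{p-1})$. Then $V(q)=V'(q)=0$.

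At $m=1$, the function $\log(\gamma_1(\xi'(u))/u)$ is strictly concave in $\log u$. It vanishes at $q$ and, by Rolle's theorem for $V$, at a point of $(0,q)$. So $\gamma(\xi'(u))-u$ has exactly three zeros in $[0,1]$, counting $0$. They are simple, and the successive signs are $-,+,-$. This persists for $m$ near $1$, since $\gamma$ depends continuously on $(m,Q)$ in $C^1$. Thus \eqref{H} holds at $\be(m)$ for $m<1$ close to $1$.

The Parisi measure is $\delta_0$ exactly for $\be\le\be_c(p)$. It is $\delta_0$ at $\be(1)$, and is not $\delta_0$ at $\be(m)$ for $m<1$. By continuity $\be(1)=\be_c(p)$, and the values $\be(m)$ fill an interval to the right of it.

\smallskip
ii) Let $\ep=\pm1$ have conditional mean $\tanh X_Q$ given the path. For $s\le Q$, the conditional mean of $\ep$ at time $s$ is $\Phi_x(s,X_s)$. Hence
\[
1-\gamma(s)\le\E(\ep-\operatorname{sign}X_s)^2=8\,\PP(\ep=1,X_s<0).
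\]
Use $\frac12e^x\cosh^{m-1}x\le2^{-m}e^{mx}\le\cosh^mx$ and Girsanov's formula. They bound the last probability by $\PP(W_s+ms<0)$, and so
\begin{equation}\label{mmse}
1-\gamma(s)\le8e^{-m^2\min(s,Q)/2},\qquad s\ge0.
\end{equation}

Let $m$ range over a compact subinterval of $(0,1)$ with $\sqrt{2\log2}/\be$ in its interior, and let $q\in[1-p^{-2},1]$. Then $Q\sim p\be^2$. By \eqref{mmse}, for large $p$ the function $\gamma(Q)-q$ has opposite signs at the two ends of the $q$-interval. Next, $\E\cosh^m(\sqrt Qg)=2^{1-m}e^{m^2Q/2}+O(1)$, and the error has a bounded $m$-derivative. This gives
\[
V(q)=2\partial_n\cP(m,q)=\be^2-2m^{-2}\log2+o(1),
\]
which has opposite signs at the two ends of the $m$-interval. By the Poincar\'e-Miranda theorem, there is a pair $(m,q)$ with $V(q)=V'(q)=0$.

On the interval where $\xi'(u)\ge\sqrt p$, which contains $q$, \eqref{gam} and \eqref{mmse} give $\xi''(u)\gamma'(\xi'(u))<1$. So the conditions in \eqref{H} hold there. If $0<s=\xi'(u)\le\sqrt p$, then by \eqref{gam},
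\[
V(u)\le s-1+e^{-s}-(1-1/p)\,us.
\]
For $s\le u$ this is at most $s^2/2-3us/4<0$. For $s>u$ we have $p\be^2u^{p-2}>1$, so $u=1-O(p^{-1}\log p)$. The bound is then at most $-1+e^{-1/2}+O(p^{-1/2}\log p)<0$.
\end{proof}

\section{Conclusion and outlook}\label{sec_out}

In the setting of this paper, the three questions from \cite{kkss} have concrete answers. The higher orders contribute the determinant $\cD_\al$. The transformation in $m$ contributes the factor $(2\pi vN)^{-1/2}$, and with it the logarithmic correction. The one-level cascade arises because a sampled state decouples from the rest of the system.

Each restriction enters at a definite place. Evenness provides the convexity of $\xi$ in \eqref{gt}, and the usual way around this for odd $p$ costs more than a constant factor. The absence of a two-spin term gives $q>1/2$, and makes $N\xi(R)$ vanish between different states. With such a term we expect the intensity to acquire a log-normal factor.

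With an external field, or with $K\ge2$ steps, the fractional moments of $Z_N$ only probe the outermost level. The generalized REM suggests a correction $-\frac12\sum_{k\le K}m_k^{-1}\log N$ for the models of \cite{al_depth}. We have not proved this. It would seem to require a version of Proposition \ref{prop_local} conditional on the ancestor states.

\begin{thebibliography}{99}
\small

\bibitem{at} J.R.L. de Almeida and D.J. Thouless, \emph{Stability of the Sherrington-Kirkpatrick solution of a spin glass model}, J. Phys. A 11 (1978).

\bibitem{al_overlap} P.M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.

\bibitem{al_sk} P.M. Aronow and P. Lopatto, \emph{Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model}, arXiv:2609.09103.

\bibitem{al_depth} P.M. Aronow and P. Lopatto, \emph{Replica symmetry breaking at arbitrary depth}, arXiv:2609.05317.

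\bibitem{ac} A. Auffinger and W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Comm. Math. Phys. 335 (2015).

\bibitem{bkl} A. Bovier, I. Kurkova and M. L\"owe, \emph{Fluctuations of the free energy in the REM and the $p$-spin SK models}, Ann. Probab. 30 (2002).

\bibitem{cpv} M. Campellone, G. Parisi and M.A. Virasoro, \emph{Replica method and finite volume corrections}, J. Stat. Phys. 138 (2010).

\bibitem{chaos} W.-K. Chen, \emph{Disorder chaos in the Sherrington-Kirkpatrick model with external field}, Ann. Probab. 41 (2013).

\bibitem{chen} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab. 45 (2017).

\bibitem{derrida} B. Derrida, \emph{Random-energy model: an exactly solvable model of disordered systems}, Phys. Rev. B 24 (1981).

\bibitem{gardner} E. Gardner, \emph{Spin glasses with $p$-spin interactions}, Nuclear Phys. B 257 (1985).

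\bibitem{gg} S. Ghirlanda and F. Guerra, \emph{General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A 31 (1998).

\bibitem{gm} D.J. Gross and M. M\'ezard, \emph{The simplest spin glass}, Nuclear Phys. B 240 (1984).

\bibitem{guerra} F. Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. 233 (2003).

\bibitem{jt} A. Jagannath and I. Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields 167 (2017).

\bibitem{kahane} J.-P. Kahane, \emph{Sur le chaos multiplicatif}, Ann. Sci. Math. Qu\'ebec 9 (1985).

\bibitem{kkss} G. Kersting, N. Kistler, A. Schertzer and M.A. Schmidt, \emph{From Parisi to Boltzmann}, arXiv:1902.00955.

\bibitem{lopatto} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756.

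\bibitem{mpv} M. M\'ezard, G. Parisi and M.A. Virasoro, \emph{Spin Glass Theory and Beyond}, World Scientific (1987).

\bibitem{nelson} E. Nelson, \emph{The free Markoff field}, J. Funct. Anal. 12 (1973).

\bibitem{openai} OpenAI, \emph{The low-temperature Sherrington-Kirkpatrick free-energy limiting law}, preprint (2026), github.com/openai/math.

\bibitem{pv} G. Paouris and P. Valettas, \emph{A Gaussian small deviation inequality for convex functions}, Ann. Probab. 46 (2018).

\bibitem{ruelle} D. Ruelle, \emph{A mathematical reformulation of Derrida's REM and GREM}, Comm. Math. Phys. 108 (1987).

\bibitem{subag} E. Subag, \emph{The geometry of the Gibbs measure of pure spherical spin glasses}, Invent. Math. 210 (2017).

\bibitem{sz} E. Subag and O. Zeitouni, \emph{The extremal process of critical points of the pure $p$-spin spherical spin glass model}, Probab. Theory Related Fields 168 (2017).

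\bibitem{talap} M. Talagrand, \emph{Rigorous low-temperature results for the mean field $p$-spins interaction model}, Probab. Theory Related Fields 117 (2000).

\bibitem{tala} M. Talagrand, \emph{The Parisi formula}, Ann. of Math. 163 (2006).

\bibitem{tala_ld} M. Talagrand, \emph{Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis}, J. Stat. Phys. 126 (2007).

\bibitem{talavol} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Volumes I and II, Springer (2011).

\bibitem{zhou} Y. Zhou, \emph{On the Gardner transition in the Ising pure $p$-spin glass}, preprint (2024).

\end{thebibliography}

\end{document}
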